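# A Short Proof of Local Identifiability for Finite Mixtures of Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Miao, Chen and Dobra (2023) showed that a finite mixture of Ising models is locally identifiable if the components share their main effects, the weights are known, and different components have their interactions on disjoint sets of variables. We give a short proof by marginalization. On the variables that interact in one component, all the other components have the same product distribution, which can be read off the mixture and subtracted. The argument gives a closed formula for every parameter. It also leads to an exact criterion for the case of unknown weights.

## 1 Introduction

An Ising model describes binary variables through main effects and pairwise interactions. A finite mixture of Ising models lets the interactions differ between subpopulations. Before the interactions of a subpopulation can be interpreted, one needs to know that the cell probabilities of the mixture determine them, at least locally.

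Identifiability of finite mixtures is a classical subject (Teicher, 1963; Yakowitz and Spragins, 1968). For categorical data, much of the theory relies on independence of variables, or of groups of variables, within each component (Allman et al., 2009). Stanghellini and Vantaggi (2013) treat graphical models with one hidden binary variable, and Sood and Shah (2026) study mixtures with common interactions and varying main effects. Miao et al. (2023) consider common main effects and varying interactions. Their main theoretical result, Proposition 5.2, gives local identifiability when the weights are known and no variable has interactions in two components.

This paper gives a simpler proof of that result, for any number of variables and components and for arbitrary common main effects. Section 2 sets up the model. Section 3 compares the two arguments and states the result, together with a supplement on unknown weights. Section 4 discusses the scope of the method. The proofs are in Section 5 and use no outside results.

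## 2 Ising Mixture Models

### 2.1 Notation

Write $[d]=\{1,\dots,d\}$. An Ising mixture with $K$ components is a distribution $P=\sum_{k=1}^K w_kP_k$ on $\{0,1\}^d$, where the weights $w_k$ are positive and sum to one, and

$$
P_k(x)=\frac1{Z_k}\exp\Big(\sum_{v}\theta^{(k)}_vx_v+\sum_{u<v}\theta^{(k)}_{uv}x_ux_v\Big). \tag{2.1}
$$

Here $Z_k$ is the normalizing constant. The vector $\Theta$ collects all main effects $\theta_v^{(k)}$ and all interaction effects $\theta_{uv}^{(k)}$. The *edge set* of component $k$ is $E_k=\{(u,v):u<v,\ \theta^{(k)}_{uv}\ne0\}$. Its *activation set* $V_k$ consists of the endpoints of these edges.

For $B\subseteq[d]$, a superscript $B$ denotes the marginal distribution of the variables in $B$, as in $P^B$. In both full and marginal tables, $0$ is the cell with all coordinates zero, and $e_v$ is the cell whose only nonzero coordinate is $v$.

## 3 Identifiability of Ising mixture models

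The only earlier proof known to us is the original one. Miao et al. (2023) first reduce to zero main effects. To isolate a component, they set the variables outside its activation set to zero, and follow the effect of this through projections of the interaction graphs. The other components then contribute their unknown normalizing constants. Subtracting the equation for the zero cell removes these constants but leaves only differences of cell probabilities. A summation over the table recovers the probabilities themselves.

We sum over the outside variables instead of setting them to zero. The other components then contribute a known distribution, so there are no unknown constants to eliminate. The reduction, the graph projections, the differencing and the subsequent recovery all become unnecessary.

The individual tools are not new. The ratio (3.1) for the main effects appears in the proof of Lemma 5.1 of Miao et al. (2023), and we rederive it in one line. Subtracting a known component is standard; see Patra and Sen (2016, Section 2.1) and Proposition 5.1 of Miao et al. (2023). Isolating one summand by averaging over independent coordinates goes back at least to Hoeffding (1948). For other kinds of mixtures, marginalization is used by Kumar and Sinha (2021), who mix interventions on a known Bayesian network, and by Kanamori et al. (2026), who observe several mixtures of the same components. What we add is the observation that, in the present model, the marginal on each activation set is a two-component mixture with one known component.

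### 3.1 Main results and an example

**Definition 3.1** (Rothenberg, 1971). A model is *locally identifiable* at a parameter point if, in some neighborhood of that point, no other point of the model gives the same distribution $P$. It is *identifiable* if distinct points of the model always give distinct distributions.

The following conditions define the model. They are Assumptions 5.1, 5.3 and 5.4 of Miao et al. (2023).

**Assumption 3.1.** The components share their main effects: $\theta_v^{(k)}=\theta_v$ for all $k$ and $v$. The values $\theta_v$ are unknown.

**Assumption 3.2.** The weight vector $w=(w_1,\dots,w_K)$ is given.

**Assumption 3.3.** The activation sets $V_1,\dots,V_K$ are pairwise disjoint. They may be empty and need not be known.

Under Assumption 3.1, let

$$
Q(x)=\prod_{v\in[d]}\frac{e^{\theta_vx_v}}{1+e^{\theta_v}}
$$

be the distribution with the common main effects and no interactions. The first sentence of the next statement is Proposition 5.2 of Miao et al. (2023).

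**Proposition 3.1.** *Under Assumptions 3.1–3.3, the Ising mixture model is locally identifiable at every point. Moreover, if $B_1,\dots,B_K$ are pairwise disjoint subsets of $[d]$ with $V_k\subseteq B_k$, then*

$$
\theta_v=\log\frac{P(e_v)}{P(0)}\qquad(v\in[d]), \tag{3.1}
$$

*and, with $R_k=P^{B_k}-(1-w_k)Q^{B_k}$,*

$$
\theta^{(k)}_{uv}=\log\frac{R_k(e_u+e_v)}{R_k(0)}-\theta_u-\theta_v\qquad(u<v\text{ in }B_k). \tag{3.2}
$$

*All other interaction effects are zero. In particular, the model is identifiable once the sets $B_k$ are prescribed.*

Miao et al. (2023) describe the activation sets as mutually exclusive, and their proof uses pairwise disjointness. The formula printed in their Assumption 5.4 is $\bigcap_kV_k=\emptyset$, which is weaker when $K\ge3$. The next example shows that the result fails under this weaker reading. It also shows that disjointness must be required throughout the model, and not only at the true parameter.

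**Example 3.1** (Assumption 3.3 weakened). Take $d=2$, $K\ge2$, equal weights and zero main effects. Then $\theta_{12}^{(1)}$ and $\theta_{12}^{(2)}$ can be changed by arbitrarily small nonzero amounts without changing $P$. If $K=3$ and $\theta_{12}^{(3)}=0$, all these points satisfy $\bigcap_kV_k=\emptyset$. If $K=2$ and initially $\theta^{(2)}_{12}=0$, the starting point satisfies Assumption 3.3.

The same marginals also show when Assumption 3.2 can be dropped. This supplement plays no part in the proof of Proposition 3.1.

**Proposition 3.2.** *Under Assumptions 3.1 and 3.3, with unknown weights, the model is locally identifiable at $(w,\Theta)$ if and only if at most one component has fewer than two edges.*

Examples 5.1 and 5.3 of Miao et al. (2023) fall in the non-identifiable case, since each has two components with at most one edge.

## 4 Discussion

Working directly with arbitrary main effects avoids a delicate point in the original reduction. Dividing $P(x)$ by $\exp(\sum_v\theta_vx_v)$ and renormalizing does give a mixture with zero main effects. Its weights, however, are proportional to $w_kZ_k^0/Z_k$, where $Z^0_k$ is the normalizing constant with the main effects set to zero. These weights generally depend on the unknown interactions, so Assumption 3.2 does not automatically carry over to the reduced model.

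The recovery of the components uses only two features of (2.1). Interaction terms vanish at cells with at most one nonzero coordinate, and those of component $k$ involve only variables in $B_k$. The same steps therefore recover each $P_k$ for variables with more than two levels and interactions of any order, provided that each term is coded to vanish when one of its variables is at a baseline level $0$. Mixtures with overlapping activation sets remain outside the scope of our results.

## 5 Appendix

**Proof of Proposition 3.1.** Every product $x_ux_v$ with $u<v$ vanishes at cells with at most one nonzero coordinate. Hence $P_k(e_v)=e^{\theta_v}P_k(0)$ for all $k$, and averaging with the weights $w_k$ gives (3.1). Thus $P$ determines $Q$, and with it each $R_k$.

In component $j$, a variable $v\notin B_j$ enters (2.1) only through the factor $e^{\theta_vx_v}$. So $P_j$ is the product of $Q^{[d]\setminus B_j}$ and the Ising distribution on $B_j$ with the coefficients of component $j$. For $j\ne k$ the set $B_k$ lies outside $B_j$, which gives $P_j^{B_k}=Q^{B_k}$. Therefore

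$$
P^{B_k}=w_kP_k^{B_k}+(1-w_k)Q^{B_k}. \tag{5.1}
$$

It follows that $R_k=w_kP_k^{B_k}$, so $R_k(e_u+e_v)/R_k(0)=\exp(\theta_u+\theta_v+\theta^{(k)}_{uv})$. This is (3.2).

For local identifiability at $\Theta$, let $U$ be the open neighborhood in which every nonzero interaction effect of $\Theta$ remains nonzero. If $\tilde\Theta\in U$ belongs to the model, its activation sets $\tilde V_k$ are pairwise disjoint and $V_k\subseteq\tilde V_k$. Formulas (3.1) and (3.2), with $B_k=\tilde V_k$, then apply to both points. If the two points give the same $P$, they are equal. $\square$

**Proof of Example 3.1.** Component $k$ gives the cell $(1,1)$ mass $s_k=e^{\theta^{(k)}_{12}}/(3+e^{\theta^{(k)}_{12}})$ and spreads the rest evenly over the other three cells. Replacing $(s_1,s_2)$ by $(s_1+\varepsilon,s_2-\varepsilon)$ therefore preserves $P$. The claim follows because $\theta^{(k)}_{12}\mapsto s_k$ is a homeomorphism from $\mathbb R$ onto $(0,1)$. $\square$

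**Proof of Proposition 3.2.** Identities (3.1) and (5.1) hold whether or not the weights are known.

*Sufficiency.* Let $(\tilde w,\tilde\Theta)$ be a point of the model that gives the same $P$, with $\tilde\Theta$ in the neighborhood $U$ above. By (3.1), the two points have the same $Q$. Fix $k$ with $|E_k|\ge2$ and put $B=\tilde V_k$. On $\{0,1\}^B$ we have $w_kP_k^B=cfQ^B$, where $c>0$ is a constant and

$$
f(x)=\exp\Big(\sum_{u<v\text{ in }B}\theta^{(k)}_{uv}x_ux_v\Big).
$$

Define $\tilde c$ and $\tilde f$ in the same way. Applying (5.1) at both points and dividing by $Q^B$ gives

$$
cf-w_k=\tilde c\tilde f-\tilde w_k. \tag{5.2}
$$

Subtracting the value at $0$ yields $\tilde f-1=t(f-1)$, where $t=c/\tilde c$. Put $a_{uv}=e^{\theta^{(k)}_{uv}}-1$. The cell $e_u+e_v$ gives $e^{\tilde\theta^{(k)}_{uv}}=1+ta_{uv}$ for all $u<v$ in $B$. The cell with all coordinates equal to one then gives

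$$
\prod_{(u,v)\in E_k}(1+ta_{uv})-1=t\Big(\prod_{(u,v)\in E_k}(1+a_{uv})-1\Big).
$$

This polynomial equation in $t$ has degree exactly $|E_k|\ge2$, and its coefficients depend only on $\Theta$. Its root $t=1$ is therefore isolated. For any fixed $(u,v)\in E_k$ we have $t=(e^{\tilde\theta^{(k)}_{uv}}-1)/a_{uv}$, so $t=1$ whenever $\tilde\Theta$ is close enough to $\Theta$. Then $c=\tilde c$, and (5.2) at $0$ gives $w_k=\tilde w_k$.

This applies to all components except at most one. Since the weights sum to one, $\tilde w=w$. Proposition 3.1 now gives $\tilde\Theta=\Theta$.

*Necessity.* We shift mass between a component and $Q$, as in Patra and Sen (2016, Section 2.2). For $s$ near $1$, put $P_{k,s}=Q+s(P_k-Q)$, which has total mass one. If $E_k$ is empty, then $P_{k,s}=Q$. If $E_k=\{(u,v)\}$, then $P_{k,s}/Q$ is a positive function of the binary quantity $x_ux_v$, so it is proportional to $e^{\eta(s)x_ux_v}$ with $\eta$ continuous and $\eta(1)=\theta^{(k)}_{uv}$. In either case, $P_{k,s}$ is an Ising distribution with the same main effects and no new edge.

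Suppose that two components $j\ne k$ each have at most one edge. For small $\varepsilon\ne0$, put $\tilde w_j=w_j+\varepsilon$ and $\tilde w_k=w_k-\varepsilon$, and replace $P_l$ by $P_{l,\,w_l/\tilde w_l}$ for $l=j,k$. Every term on the right of

$$
P=Q+\sum_{l=1}^Kw_l(P_l-Q)
$$

is unchanged. We obtain points of the model that differ from $(w,\Theta)$, give the same $P$, and tend to $(w,\Theta)$ as $\varepsilon\to0$. $\square$
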